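\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Ex}{\mathcal E}
\newcommand{\ii}{\mathrm i}

\title{Learning Joint Forecast Distributions with Generative Networks\\ via Marginal Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative networks for spatio-temporal forecasting are commonly trained by rolling them out for a few steps and minimizing the Continuous Ranked Probability Score (CRPS) at each grid point. This score sees only univariate marginals, so it is not expected to determine the dependence between locations. Here, we prove that on rollouts it typically does. For generic locally interacting diffusions on a grid, the CRPS at \emph{one} grid point and \emph{two} lead times is strictly proper for the entire space-time law, among all continuous Markov forecasters. For forecasters with local sensitivity to their input and a short time step, the excess CRPS per grid point controls every local space-time statistic, uniformly in the size of the grid. On a fixed grid, it bounds the excess kernel score of the joint forecast with an exponent arbitrarily close to the optimal value one, up to a term smaller than any power of the time step. For a given analytic diffusion, we show that a rank condition at a single point is necessary and sufficient for recovering the joint law as the time step vanishes. We verify this condition for the stochastic Lorenz63 model, and for the stochastic Lorenz96 model in every dimension.
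\end{abstract}

\section{Introduction}

Many uses of a probabilistic forecast depend on its joint distribution. The risk of a flood, for instance, is determined by rainfall over a whole catchment and several days. Generative networks can represent such distributions, and \citet{pacchiardi} showed how to train them without an adversary, by minimizing a \emph{prequential} Scoring Rule (SR) along an observed time series. Their guarantee of recovering the true distribution requires a strictly proper multivariate SR and concerns one lead time. Their best weather forecasts used \emph{patched} SRs, which ignore long-range dependence and were therefore added to a strictly proper score. They left training on several forecast steps for future work.

Later forecasting systems have shrunk the patch to a single grid point. They feed the network its own output for several steps and minimize the pointwise CRPS of this \emph{rollout} \citep{lang,alet,xu}. The resulting ensembles can have good joint structure, which has been attributed to the architecture \citep{alet}. The objective itself is understood to give no such guarantee \citep{landry,xu,howard}. Indeed, at a single lead time, the product of the true marginals has an optimal score.

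We show that the situation changes with a second lead time. The dynamics mix the components of the state, so an error in the joint law after one step can become an error in the marginals after two. The network cannot compensate at the second step, because its behavior there is already fixed by the score at the first. The question is whether \emph{every} error is exposed in this way, and how strongly. Our contributions are the following:
\begin{itemize}
\item For generic local dynamics on a grid, the CRPS at one site and two lead times is strictly proper for the full transition kernel (Theorem~\ref{th:proper}). One lead time is never enough.
\item The excess CRPS per site controls all local space-time statistics, with constants that do not depend on the number of sites (Theorem~\ref{th:uniform}).
\item On a fixed grid, the joint law is learned at almost the same rate as the marginals (Theorem~\ref{th:rate} and Corollary~\ref{cor:data}).
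\item We characterize the analytic diffusions whose law is recovered as the time step vanishes (Theorem~\ref{th:iff}). They include the stochastic Lorenz63 and Lorenz96 models with any non-degenerate additive noise (Theorem~\ref{th:lorenz}).
\end{itemize}
None of these results assumes a parametric form for the dependence produced by the network.

Sec.~\ref{sec:background} introduces the setting and Sec.~\ref{sec:main} states the general results. We discuss related works in Sec.~\ref{sec:related}, treat the chaotic models in Sec.~\ref{sec:chaotic} and conclude in Sec.~\ref{sec:conclusions}. Proofs are in Appendix~\ref{app}.

\emph{Notation:} Bold symbols denote vectors, and $y_i$ is the component of $\y$ at \emph{site} $i$. We write $\T=\R/2\pi\Z$ and $\Delta:\nabla^2=\sum_{i,j}\Delta_{ij}\partial_i\partial_j$. A Markov kernel $Q$ acts on functions by $Qf(\x)=\int f(\y)Q(\x,d\y)$, and on measures from the right. The constant $C$ may change from line to line.

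\section{Background}\label{sec:background}

\subsection{Autoregressive generative networks}

The data follow a stationary diffusion $(\Y_t)_{t\ge0}$ on $\mathcal Y=\T^d$ or $\mathcal Y=\R^d$, $d\ge2$, with generator
\[
L=b\cdot\nabla+\tfrac12\,a:\nabla^2 .
\]
Here $b$ and $a$ are smooth and $a$ is positive definite. We denote the transition kernels by $P_t$ and the stationary law by $\Pi$. On $\R^d$, we assume that some smooth $U\in L^1(\Pi)$ satisfies $U(\y)\ge|\y|$ and $LU\le C$; this excludes explosion.

A generative network with time step $h$ maps the current state $\x$ and a latent draw $\mathbf Z$ to a new state $G(\x,\mathbf Z)$. Only its law $Q(\x,\cdot)$ matters here, so we call any Markov kernel $Q$ a \emph{forecaster}. Iterating with independent draws gives the rollout $\X_0,\X_1,\dots$, in which $\X_l$ forecasts $\Y_{lh}$. We write $\E_\x$ for expectations with initial state $\x$.

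\subsection{The prequential marginal score}

For a distribution function $F$, the CRPS is \citep{gneiting}
\[
\operatorname{CRPS}(F,y)=\int\big(F(z)-\mathbf 1\{y\le z\}\big)^2dz=\E|X-y|-\tfrac12\E|X-X'|,
\]
where $X,X'\sim F$ are independent. On $\T$, we use representatives in $[0,2\pi)$. Fix a training window $\tau\ge h$ and let $n=\lfloor\tau/h\rfloor$. Let $F_{l,i}(\cdot|\x)$ and $F^\star_{l,i}(\cdot|\x)$ be the distribution functions at site $i$ under $Q^l(\x,\cdot)$ and $P_{lh}(\x,\cdot)$. With $M$ start times, covering a period $T=Mh$, the training objective is
\begin{equation}\label{eq:objective}
S_T(Q)=\frac1{Mnd}\sum_{j=0}^{M-1}\sum_{l=1}^n\sum_{i}\operatorname{CRPS}\big(F_{l,i}(\cdot|\Y_{jh}),\,Y_{(j+l)h,i}\big).
\end{equation}
Two rollouts per start time estimate it without bias. Define
\[
e_{l,i}(\x)=\big\|F_{l,i}(\cdot|\x)-F^\star_{l,i}(\cdot|\x)\big\|_{L^2},\qquad
r_i^2=\frac1n\sum_{l=1}^ne_{l,i}^2,\qquad r^2=\frac1d\sum_ir_i^2 .
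\]
The \emph{excess score} $\E[S_T(Q)-S_T(P_h)]$ and its counterpart at site $i$ are then
\[
\Ex(Q)=\int r^2\,d\Pi,\qquad \Ex_i(Q)=\int r_i^2\,d\Pi .
\]
Every term in them involves one site at one lead time.

\section{Joint forecasts via marginal SR minimization}\label{sec:main}

We first describe the information carried by a rollout (Sec.~\ref{sec:transfer}). We then treat generic spatial systems (Sec.~\ref{sec:lattice}), derive rates (Sec.~\ref{sec:rates}) and characterize when the joint law is recovered (Sec.~\ref{sec:iff}).

\subsection{What a rollout reveals}\label{sec:transfer}

Since the same kernel is used at every step,
\begin{equation}\label{eq:identity}
(Q^l-P_{lh})\,P_{jh}f=(Q^{l+j}-P_{(l+j)h})f-Q^l\,(Q^j-P_{jh})f .
\end{equation}
If $f$ depends on one site, the right-hand side contains only marginal errors. The left-hand side tests the joint forecast against $P_{jh}f$, which in general depends on all sites. The true dynamics thus supply a family of multivariate critics, which never have to be computed.

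The last term evaluates marginal errors at generated states, while the score evaluates them at observed states. Some link between the two is necessary. To see this, divide $\T^d$ into small cubes. For every two cubes $\kappa,\kappa'$ and every $l\ge1$, mark a different point $\z(\kappa,\kappa',l)\in\kappa'$. From an unmarked point of $\kappa$, let the rollout visit $\z(\kappa,\kappa_1,1),\z(\kappa,\kappa_2,2),\dots$, where $\kappa_l$ is drawn afresh from the product of the true lead-$l$ marginals started at the center of $\kappa$. This is a Markov chain, as each state encodes $\kappa$ and $l$. Its excess score vanishes with the mesh, yet in the limit all sites and times are independent given the initial state.

Continuity of the network rules out such encodings. So does the following condition, analogous to concentrability in reinforcement learning \citep{munos}. Throughout, $H$ is a fixed forecast horizon, which may exceed $\tau$.

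\begin{definition}
A forecaster is \emph{$\Lambda$-covered} if $\Pi Q^l\le\Lambda\Pi$ whenever $lh\le H$.
\end{definition}

For example, consider residual networks on $\T^d$ of the form
\begin{equation}\label{eq:residual}
G(\x,\z)=\x+h\,u(\x,\z)+\sqrt h\,v(\x,\z),\qquad \E\,v(\x,\mathbf Z)=0,
\end{equation}
with $u,v$ bounded in $C^2$ uniformly in $\z$. For small $h$, the map $G(\cdot,\z)$ is a diffeomorphism taking Lebesgue measure to one with density $1-\sqrt h\operatorname{div}v+O(h)$. The average density is $1+O(h)$, so these networks are covered with $\Lambda$ independent of $h$, whatever the correlations of $v$.

\subsection{Strict propriety for spatial systems}\label{sec:lattice}

Fix a spatial dimension $D\ge1$ and a finite stencil $\mathcal U\subset\Z^D$ containing $0$ and its $2D$ nearest neighbors. An \emph{interaction} is a real function $\beta\in C^\infty(\T^{\mathcal U})$. A \emph{configuration} $(N,a)$ consists of a grid $(\Z/N\Z)^D$ with $N\ge3$ and a constant positive definite noise covariance $a$ with unit diagonal. Together they define a diffusion on $\T^d$, $d=N^D$, with drift
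\[
b_i(\y)=\beta\big((y_{i+u})_{u\in\mathcal U}\big).
\]
The drift is local and translation invariant. The noise correlations are arbitrary and may have long range.

\begin{theorem}\label{th:proper}
There is a dense $G_\delta$ set $\mathcal G\subset C^\infty(\T^{\mathcal U})$ such that the following holds for every $\beta\in\mathcal G$, every configuration, every $h>0$, every $n\ge2$ and every site $i$. Let $Q$ be a forecaster such that $\x\mapsto Q(\x,\cdot)$ is weakly continuous, or such that $\Pi Q\ll\Pi$. Then
\[
\Ex_i(Q)=0\quad\Longleftrightarrow\quad Q(\x,\cdot)=P_h(\x,\cdot)\ \text{ for $\Pi$-almost every }\x .
\]
In that case the entire rollout has the true law for almost every initial state.
\end{theorem}

Any network that is continuous in $\x$ gives a weakly continuous kernel. The conclusion also holds for a patched SR built from a strictly proper score, since correct patch marginals imply correct site marginals. On rollouts, the global score added by \citet{pacchiardi} is therefore generically unnecessary for strict propriety. Two lead times are the minimum: for $n=1$, any coupling of the true marginals is optimal.

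The proof (Appendices~\ref{app:approx} and~\ref{app:proper}) shows that the functions $P_hf$, with $f$ depending on a single site, are dense in $C^\infty(\T^d)$. A small oscillation in the drift converts a high frequency at one site into a prescribed function of a neighbor, and repeating this reaches every site.

This construction is local, which allows a bound that is uniform in the grid. Let $|j-i|$ be the graph distance between sites and set $\varrho_i(\x,\x')=\max_je^{-|j-i|}|x_j-x'_j|$.

\begin{definition}
A forecaster is \emph{$\Lambda$-local} if $Q^lf$ is $\Lambda$-Lipschitz for $\varrho_i$, for every site $i$, every $1$-Lipschitz function $f$ of $y_i$ and every $l\le n$.
\end{definition}

This is a condition on marginal forecasts only. It holds for Eq.~\eqref{eq:residual}, with $\Lambda$ independent of $N$ and $h$, when $u_i$ and $v_i$ are uniformly Lipschitz functions of the sites within a fixed distance of $i$. Indeed, for two rollouts with the same latent draws, $\max_je^{-2|j-i|}\E|X_{l,j}-X'_{l,j}|^2$ grows by at most a factor $1+Ch$ per step.

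\begin{theorem}\label{th:uniform}
Fix $\beta\in\mathcal G$, positive numbers $\tau,H,\Lambda,\eta$, a finite set $S\subset\Z^D$ and a Lipschitz function $\varphi:(\T^S)^k\to\R$. There is a constant $C$ such that
\[
\sup_\x\Big|\E_\x\varphi\big(\X_{l_1}|_{i+S},\dots,\X_{l_k}|_{i+S}\big)-\E_\x\varphi\big(\Y_{l_1h}|_{i+S},\dots,\Y_{l_kh}|_{i+S}\big)\Big|
\le\eta+C\Big(h+\sqrt{\Ex_i(Q)}\Big)
\]
for every configuration $(N,a)$ with $a\succeq\Lambda^{-1}I$, every $h\le\tau$, every $\Lambda$-local forecaster $Q$, every site $i$ and all integers $0\le l_1\le\dots\le l_k\le H/h$.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. Averaging over $i$ replaces $\Ex_i$ by $\Ex$. Hence the time step and the excess CRPS per site that guarantee a given accuracy for a pooled statistic, such as a maximum over a region and several lead times, do not depend on the number of sites.

\subsection{Rates of convergence}\label{sec:rates}

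To obtain rates we use a finite-dimensional condition. The \emph{$K$-jet} of a function at $\x$ is the vector of its derivatives of order at most $K$ at $\x$.

\begin{definition}
Condition $(R_K)$ holds at $\x$ if the $K$-jets at $\x$ of the functions $P_tf$ span all $K$-jets. Here $0<t<\tau$, and $f$ ranges over smooth compactly supported functions of any one site.
\end{definition}

For $\beta\in\mathcal G$, condition $(R_K)$ holds everywhere, for every $K$ and every configuration (Lemma~\ref{lem:dense}). On $\T^d$, its validity everywhere is witnessed by finitely many functions $P_tf$, so it survives small smooth perturbations of $b$ and $a$. For a given configuration and $K$, it thus holds for an \emph{open} and dense set of interactions.

We measure the joint error by the best smooth critic of $k$ full fields:
\[
\mathcal D_K(\x)=\sup\Big|\E_\x\varphi(\X_{l_1},\dots,\X_{l_k})-\E_\x\varphi(\Y_{l_1h},\dots,\Y_{l_kh})\Big|.
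\]
The supremum is over $\|\varphi\|_{C^{K+1}(\mathcal Y^k)}\le1$, and the lead times $l_1\le\dots\le l_k\le H/h$ are arbitrary but fixed.

\begin{theorem}\label{th:rate}
Let $\mathcal Y=\T^d$ and suppose that $(R_K)$ holds everywhere for some $K\ge2$. Every $\Lambda$-covered forecaster satisfies
\[
\int\mathcal D_K^2\,d\Pi\le C\Big[\big(\Lambda\,\Ex(Q)\big)^{\frac{K-1}{K+2}}+h^{K-1}\Big],
\]
where $C$ depends only on the diffusion and on $K,k,\tau,H$.
\end{theorem}

For a smooth positive definite kernel on $\mathcal Y^k$, the unit ball of its Hilbert space is bounded in every $C^{K+1}$, and the excess kernel score is the squared discrepancy over this ball. So for $\beta\in\mathcal G$, a fixed configuration and every $\eta\in(0,1)$,
\[
\text{excess kernel score of the joint forecast}\ \le\ C_\eta\big[(\Lambda\,\Ex(Q))^{1-\eta}+h^{1/\eta}\big].
\]
No exponent above one is possible in Theorem~\ref{th:rate}. Adding a constant of size $\epsilon$ to the drift gives $\Ex=O(\epsilon^2)$ by Girsanov's theorem, and changes the expectation of a suitable smooth function by order $\epsilon$, for arbitrarily small $h$.

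A standard concentration argument transfers the bound to training on one observed trajectory.

\begin{corollary}\label{cor:data}
In the setting of Theorem~\ref{th:rate}, let $\hat Q$ minimize Eq.~\eqref{eq:objective} over a finite class $\mathcal Q$ of $\Lambda$-covered forecasters, and let $T\ge2$. With probability at least $1-C/T$, the joint error of $\hat Q$ satisfies
\[
\int\mathcal D_K^2\,d\Pi\le C\Big(\Lambda\min_{Q\in\mathcal Q}\Ex(Q)+\Lambda\frac{\log T\,\log(T|\mathcal Q|)}{T}\Big)^{\frac{K-1}{K+2}}+Ch^{K-1}.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:rate}.

\subsection{A necessary and sufficient condition}\label{sec:iff}

We now turn from generic systems to a given one on $\R^d$. We say that the marginal score \emph{identifies} the diffusion if the following holds for all $H$ and $\Lambda$. Along every sequence of $\Lambda$-covered forecasters with $h\to0$ and $\Ex(Q)\to0$, the finite-dimensional distributions of $(\X_{\lfloor t/h\rfloor})_{t\le H}$, with $\X_0\sim\Pi$, converge to those of $(\Y_t)_{t\le H}$.

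\begin{theorem}\label{th:iff}
Let $\mathcal Y=\R^d$.
\begin{enumerate}
\item If $(R_2)$ holds almost everywhere, the marginal score identifies the diffusion.
\item If $(R_2)$ fails throughout a nonempty open set, it does not. In that case there is a diffusion with a different law whose transition kernels are covered uniformly in $h$ and have $\Ex=0$ for every $h$.
\item If $b$ and $a$ are real analytic, the marginal score identifies the diffusion if and only if $(R_2)$ holds at one point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iff}. The condition can be verified without solving the dynamics. If $(R_2)$ fails at $\x$, a nonzero functional of the $2$-jet annihilates all $P_tf$. Letting $t\to0$ shows that it annihilates all single-site functions, so it equals $\Delta:\nabla^2$ for a symmetric $\Delta$ with zero diagonal. Differentiating in $t$ at zero then gives
\begin{equation}\label{eq:formal}
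\Delta:\nabla^2(L^jf)(\x)=0\qquad\text{for all $j\ge0$ and all smooth single-site $f$.}
\end{equation}
Hence $(R_2)$ holds wherever Eq.~\eqref{eq:formal} forces $\Delta=0$.

\section{Related works}\label{sec:related}

The closest work is \citet{pacchiardi}, where strict propriety of the prequential score is inherited from a strictly proper multivariate SR. Recent error bounds for generative networks likewise use the multivariate Energy Score \citep{huang,chen}, and \citet{brolly} studies trajectory training with strictly proper scores. \citet{pic} study the propriety of aggregated and transformed scores for a single forecast. To our knowledge, no earlier result recovers the joint law from pointwise scores of rollouts.

On the empirical side, \citet{lang} and \citet{alet} train on rollouts of up to twelve and eight steps, while \citet{xu} use lead times one and two. \citet{alet} also obtain joint skill without rollouts, which our results do not explain. \citet{howard} find deficient joint structure in several emulators of Lorenz96. Their CRPS network is trained at a single lead time, so our results do not apply to it.

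Our question is one of observability, and Eq.~\eqref{eq:formal} is a second-order analogue of the rank condition of \citet{hermann}. \citet{vanhandel} and \citet{zeng} ask when output laws determine the initial distribution of a known system. Eq.~\eqref{eq:identity} reduces the comparison of two kernels to a question of that kind. Generic reconstruction from one observable goes back to \citet{takens}; the version for measures in \citet{botvinick} uses the joint law of the delayed observations. \citet{guan} identify linear diffusions from snapshots of the full state, and \citet{browning} treat parameters of partially observed near-linear models. Here, the competing model is an arbitrary Markov kernel and only univariate laws are compared.

The proofs borrow oscillating correctors from homogenization \citep{blp}, the use of positivity from \citet{korovkin}, and Lindeberg's replacement argument. Locality has also been used to obtain size-uniform bounds for diffusion models \citep{xi}.

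\section{Chaotic models}\label{sec:chaotic}

Coupling between sites is not sufficient by itself. Consider damped linear advection on a ring of $d\ge3$ sites, $b_i=y_{i+1}-y_{i-1}-y_i$, with constant $a$, and write $b(\y)=A\y$. For $f$ depending on site $i$, $P_tf$ is a function of $(e^{tA}\y)_i$. The adjacency matrix $\Delta$ of the ring satisfies $e^{tA}\Delta e^{tA^\top}=e^{-2t}\Delta$, which has zero diagonal. So $(R_2)$ fails everywhere, and the marginal score does not identify this system.

Nonlinear advection removes the obstruction. We consider stochastic versions of the standard test models of \citet{lorenz63,lorenz96}, the second in its one-level form:
\begin{align*}
\text{Lorenz63:}\quad&b(\y)=\big(c_1(y_2-y_1),\ y_1(c_2-y_3)-y_2,\ y_1y_2-c_3y_3\big),&&c_1,c_2,c_3>0;\\
\text{Lorenz96:}\quad&b_i(\y)=(y_{i+1}-y_{i-2})\,y_{i-1}-y_i+F,&&i\in\Z/d\Z,\ F\in\R.
\end{align*}

\begin{theorem}\label{th:lorenz}
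For every constant positive definite noise covariance and all parameter values, the marginal score identifies the Lorenz63 model, and the Lorenz96 model in every dimension $d\ge4$. This holds for every training window $\tau>0$.
\end{theorem}

The proof is in Appendix~\ref{app:lorenz}. For Lorenz96, we linearize the advection around a constant state, where an invisible correlation requires a resonance between two pairs of waves. Such resonances do occur, for instance at the usual size $d=40$. We show that the nonlinearity breaks all of them.

\section{Conclusions}\label{sec:conclusions}

We have shown that pointwise scores of rollouts determine the joint forecast distribution for generic spatial diffusions. The guarantee for local statistics is uniform in the size of the grid, and on a fixed grid almost nothing is lost in the rate. The mechanism requires the same kernel at every step. Giving the network an indicator of the forecast step, as in \citet{lang}, invalidates Eq.~\eqref{eq:identity}.

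Our results have several limitations. First, the set $\mathcal G$ is large in the sense of Baire, and we cannot test whether a given interaction belongs to it; for the Lorenz models we prove identification only as $h\to0$. Secondly, the constants are not explicit. Theorem~\ref{th:uniform} gives no rate in $\eta$, and the constant in Theorem~\ref{th:rate} depends on the grid, so multivariate scores may still be much more efficient in practice. Finally, we assume a fully observed state and do not analyze the optimization. A polynomial rate that is uniform in the grid remains open.

\appendix
\section{Proofs of theoretical results}\label{app}

We use the following standard facts about non-degenerate diffusions.
\begin{itemize}
\item $\Pi$ has a smooth positive density. For bounded smooth $\varphi$, the function $P_t\varphi$ is smooth on $[0,\infty)\times\mathcal Y$ and solves $\partial_tu=Lu$ \citep{friedman64}. For $t>0$ it is real analytic in space if the coefficients are \citep{friedman58}.
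\item On $\T^d$, $P_t$ has a smooth positive density for $t>0$ and is an analytic semigroup on $L^2$ \citep{pazy}. In particular, $\|L^jP_t\|_{L^2\to L^2}\le C_t^{j+1}j!$.
\item On $\T^d$, the solutions $\Y^\y_t$ started at $\y$ form a smooth flow whose derivatives have bounded moments on bounded time intervals \citep{kunita}.
\end{itemize}

\subsection{Preliminaries}

Let $f$ be a bounded Lipschitz function of $y_i$ with $f'\in L^2$. Integration by parts gives
\begin{equation}\label{eq:parts}
|(Q^l-P_{lh})f|\le\|f'\|_{L^2}\,e_{l,i},
\end{equation}
where $e_{0,i}=0$. Let $g=\sum_{j=0}^{n-l}w_jP_{jh}f$ with $w_j\ge0$. Eqs.~\eqref{eq:identity} and~\eqref{eq:parts} and the Cauchy--Schwarz inequality give, pointwise,
\begin{equation}\label{eq:transfer}
|(Q^l-P_{lh})g|\le\|f'\|_{L^2}\Big(n\sum_jw_j^2\Big)^{1/2}\big(r_i+Q^lr_i\big).
\end{equation}

Next, fix $\delta\ge h$ and $l_1\le\dots\le l_k\le H/h$. Choose integers $0=p_0<\dots<p_J=l_k$ that include $l_1,\dots,l_k$ and satisfy
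\[
s_jh\le\delta\quad\text{for }s_j=p_{j+1}-p_j,\qquad J\le k+2H/\delta .
\]
Consider the process that follows $Q$ up to step $p_j$ and the true dynamics afterwards. Comparing consecutive values of $j$ yields
\begin{equation}\label{eq:telescope}
\E_\x\varphi(\X_{l_1},\dots,\X_{l_k})-\E_\x\varphi(\Y_{l_1h},\dots,\Y_{l_kh})
=\sum_{j<J}\E_\x\big[(Q^{s_j}-P_{s_jh})\psi_j(\X_{p_j})\big].
\end{equation}
Here $\psi_j(\y)$ is the expectation of $\varphi$ when its arguments with $l_\alpha\le p_j$ are frozen at $\X_{l_\alpha}$ and the others are set to $\Y^\y_{(l_\alpha-p_{j+1})h}$.

\subsection{Generic approximation by functions of one site}\label{app:approx}

A \emph{cylinder function} is a smooth complex function of finitely many variables $y_i\in\T$, $i\in\Z^D$. We read it on any grid by reducing the indices modulo $N$. Define
\[
\|\varphi\|_\beta=\sup_{(N,a)}\ \inf\Big\{\sum_j(j!)^3\|\rho_j\|_\infty:\ \varphi=\sum_jL^j\rho_j\Big\}.
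\]
The infimum is over finite sums with smooth $\rho_j$, and $L$ is the generator defined by $\beta$ and $(N,a)$. This is a seminorm, and $\|\varphi\|_\beta\le\|\varphi\|_\infty$. Its purpose is that the powers of $L$ can later be absorbed by smoothing.

\begin{lemma}\label{lem:step}
Let $c\in\Z^D$, let $u$ be a nearest neighbor of $0$, let $q=q(y_{c+u})$ and $g$ be cylinder functions, and let $\eta>0$. The set of interactions $\beta'$ such that
\[
\|qg-\kappa\,e^{\ii my_c}g\|_{\beta'}<\eta\qquad\text{for some }m\in\mathbb N,\ \kappa\in\mathbb C
\]
has dense interior in $C^\infty(\T^{\mathcal U})$.
\end{lemma}

\begin{proof}
Fix an interaction $\beta$ and an integer $A\ge1$. Put
\[
\epsilon=m^{-A},\qquad v_m(y_0,y_u)=e^{-\ii my_0}q(y_u)+e^{\ii my_0}\overline{q(y_u)} .
\]
The interactions $\beta'$ with $\|\beta'-\beta-\epsilon v_m\|_\infty<\epsilon/m$ form an open set. It contains $\beta+\epsilon v_m$, which tends to $\beta$ in $C^{A-1}$ as $m\to\infty$. Since $A$ is arbitrary, it suffices to prove the inequality for all such $\beta'$ when $m$ is large.

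Let $L$ and $L'$ be the generators for $\beta$ and $\beta'$ in some configuration. All estimates below are uniform in the configuration, because $|a_{ij}|\le1$ and every function involved depends on a bounded number of sites.

Let $\omega\in\{m,2m\}$, and let $\lambda$ be a formal variable. Since $a_{cc}=1$, every smooth $w$ satisfies
\[
(L-\lambda)(e^{\ii\omega y_c}w)=-\frac{\omega^2}{2}e^{\ii\omega y_c}(1-\mathcal M)w,
\qquad
\mathcal M=\frac{2\ii}{\omega}\Big(b_c+\sum_ia_{ci}\partial_i\Big)+\frac2{\omega^2}(L-\lambda).
\]
Define two polynomials in $\lambda$, of degree at most $A+2$, by
\[
\Gamma=\sum_j\lambda^j\Gamma_j=-\frac2{\omega^2}e^{\ii\omega y_c}\sum_{j=0}^{A+1}\mathcal M^jg,
\qquad
R=\sum_j\lambda^jR_j=e^{\ii\omega y_c}\mathcal M^{A+2}g .
\]
Then $(L-\lambda)\Gamma=e^{\ii\omega y_c}g-R$ and $\|R_j\|_\infty=O(\epsilon m^{-2})$. Moreover,
\[
\Gamma_0=e^{\ii\omega y_c}\big(-2\omega^{-2}g+O(m^{-3})\big),\qquad
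\Gamma_j=e^{\ii\omega y_c}\,O(m^{-4})\quad(j\ge1),
\]
where the error terms are bounded in $C^1$.

The coefficients of $L'-L=\sum_i(b'_i-b_i)\partial_i$ are $O(\epsilon)$, and the one at $c$ is $\epsilon v_m(y_c,y_{c+u})+O(\epsilon/m)$. Only $\partial_c$ acts on the exponential. Therefore, in the supremum norm,
\[
(L'-L)\Gamma_0=-\frac{2\ii\epsilon}{\omega}\,v_m(y_c,y_{c+u})\,e^{\ii\omega y_c}g+O(\epsilon m^{-2}),
\qquad(L'-L)\Gamma_j=O(\epsilon m^{-3})\quad(j\ge1).
\]
In the identity
\[
(L'-\lambda)\Gamma=e^{\ii\omega y_c}g-R+(L'-L)\Gamma,
\]
apply $(L')^j$ to the coefficient of $\lambda^j$ and sum over $j$. With $\Gamma_{-1}=0$, the left-hand side becomes $\sum_j(L')^j(L'\Gamma_j-\Gamma_{j-1})=0$. By the definition of the seminorm,
\begin{equation}\label{eq:scatter}
\Big\|e^{\ii\omega y_c}g-\frac{2\ii\epsilon}{\omega}\,v_m(y_c,y_{c+u})\,e^{\ii\omega y_c}g\Big\|_{\beta'}=O(\epsilon m^{-2}).
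\end{equation}
This holds for every fixed cylinder function $g$. Taking $\omega=2m$ and $\bar qg$ in place of $g$ gives $\|e^{2\ii my_c}\bar qg\|_{\beta'}=O(\epsilon/m)$. Taking $\omega=m$ and using $v_m(y_c,y_{c+u})e^{\ii my_c}=q+e^{2\ii my_c}\bar q$, we obtain
\[
\Big\|\frac{m}{2\ii\epsilon}\,e^{\ii my_c}g-qg\Big\|_{\beta'}=O(1/m).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:generic}
There is a dense $G_\delta$ set $\mathcal G$ such that, for $\beta\in\mathcal G$, every cylinder function is a $\|\cdot\|_\beta$-limit of trigonometric polynomials in $y_0$.
\end{lemma}

\begin{proof}
Enumerate $\Z^D$ as $i_1=0,i_2,\dots$, with each site after the first adjacent to an earlier one. Let $\mathcal A_j$ be the space of trigonometric polynomials in the first $j$ sites. For $j\ge2$, write $i_j=c+u$ with $c$ an earlier site. Every character in $\mathcal A_j$ has the form $q(y_{c+u})g$ with $g\in\mathcal A_{j-1}$, and $e^{\ii my_c}g\in\mathcal A_{j-1}$.

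Let $\mathcal G$ be the intersection of the interiors in Lemma~\ref{lem:step}, over all $j$, all characters and all rational $\eta>0$. It is dense by Baire's theorem. For $\beta\in\mathcal G$, the space $\mathcal A_{j-1}$ is $\|\cdot\|_\beta$-dense in $\mathcal A_j$, and by induction so is $\mathcal A_1$. Finally, trigonometric polynomials approximate every cylinder function uniformly.
\end{proof}

For real functions we may take real parts of the approximants. Translating $a$ gives another configuration, so in the next two proofs we may assume $i=0$.

\subsection{Proof of Theorem~\ref{th:proper}}\label{app:proper}

\begin{lemma}\label{lem:dense}
For $\beta\in\mathcal G$, every configuration and every $t>0$, the functions $P_tf$ with smooth $f=f(y_0)$ are dense in $C^\infty(\T^d)$. In particular, $(R_K)$ holds everywhere for every $K$ and $\tau$.
\end{lemma}

\begin{proof}
For every $K$,
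\[
\|P_tL^j\rho\|_{C^K}\le C\|L^jP_{t/2}\rho\|_{L^2}\le C^{j+1}j!\,\|\rho\|_\infty .
\]
Hence $\|P_t\varphi\|_{C^K}\le C\|\varphi\|_\beta$. By Lemma~\ref{lem:generic}, the closure in question contains $P_tC^\infty(\T^d)$.

Suppose that a distribution $\ell$ vanishes on $P_tC^\infty(\T^d)$. For smooth $\varphi$, the function $s\mapsto\ell(P_s\varphi)$ is analytic on $(0,\infty)$ and zero for $s\ge t$. It thus vanishes identically, and $s\to0$ gives $\ell(\varphi)=0$. The Hahn--Banach theorem concludes the proof.
\end{proof}

Suppose that $\Ex_0(Q)=0$, and let $f=f(y_0)$ be smooth. Then $Qf=P_hf$ and $Q^2f=P_{2h}f$ almost everywhere. If $Q$ is weakly continuous, the first equality holds everywhere, as $\Pi$ has full support. If $\Pi Q\ll\Pi$, it holds $Q(\x,\cdot)$-almost surely for almost every $\x$. In both cases, Eq.~\eqref{eq:identity} with $l=j=1$ gives
\[
(Q-P_h)P_hf=0\quad\text{almost everywhere.}
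\]
By Lemma~\ref{lem:dense}, countably many functions $P_hf$ are dense in $C(\T^d)$. Hence $Q(\x,\cdot)=P_h(\x,\cdot)$ for almost every $\x$.

Conversely, this equality implies $\Pi Q=\Pi$. A rollout started from $\Pi$ then almost surely avoids the exceptional null set, so it has the true law and $\Ex_0(Q)=0$.\qed

\subsection{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}

All constants here are independent of $N$, $a$, $h$ and $Q$. By enlarging $C$ we may assume $h\le\tau/4$. Use Eq.~\eqref{eq:telescope} with $\delta=\tau/2$, so that $J\le k+4H/\tau$, and fix $\eta'>0$.

\emph{Step 1: finitely many test functions suffice.} Drive two solutions by the same noise. Since the drift is local and Lipschitz, Gronwall's inequality gives $\varrho_0(\Y_t^\x,\Y_t^{\x'})\le e^{Ct}\varrho_0(\x,\x')$. The functions $\psi_j$ are therefore uniformly bounded and uniformly Lipschitz for $\varrho_0$. Setting the sites at distance more than $R$ from $0$ to zero changes them by at most $Ce^{-R}$. By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal C$ of real cylinder functions, independent of the configuration, such that every $\psi_j$ is uniformly within $\eta'$ of some $\chi\in\mathcal C$.

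\emph{Step 2: replacing $\chi$ by a function of one site.} The norms $\|L\chi\|_\infty$ are uniformly bounded. Choose $s\le\tau/4$ such that $s\|L\chi\|_\infty\le\eta'$ for all $\chi\in\mathcal C$ and all configurations. Let $w$ be a probability density with compact support in $(0,s)$ and $\|w^{(j)}\|_{L^1}\le C^{j+1}(j!)^2$; the usual bump function has this property. Put $P_w=\int w(t)P_t\,dt$. Integrating by parts,
\[
P_wL^j\rho=(-1)^j\int w^{(j)}(t)P_t\rho\,dt,\qquad\text{so that}\qquad\|P_w\,\cdot\,\|_\infty\le C\|\cdot\|_\beta .
\]
By Lemma~\ref{lem:generic}, there is a smooth $f=f(y_0)$ with $\|P_w(\chi-f)\|_\infty\le\eta'$ in all configurations. Let $w_j=\int_{(j-1)h}^{jh}w$ and $g=\sum_jw_jP_{jh}f$. Then
\[
\|\chi-g\|_\infty\le2\eta'+h\|Lf\|_\infty\le2\eta'+Ch .
\]

\emph{Step 3: using the score.} For $lh\le\tau/2$, put $v_l=\sum_jw_j(Q^{l+j}-P_{(l+j)h})f$. Only indices with $l+j\le n$ occur, and $n\sum_jw_j^2\le\tau\|w\|_\infty$. Hence Eq.~\eqref{eq:parts} gives $\|v_l\|_{L^2(\Pi)}\le C\sqrt{\Ex_0(Q)}$. By $\Lambda$-locality and Step~1, $v_l$ is also $C$-Lipschitz for $\varrho_0$.

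Every $\varrho_0$-ball of a given radius has $\Pi$-measure bounded below, uniformly in the configuration. Indeed, membership in the ball constrains only a bounded number of sites. These sites have bounded drift, and their noise covariance is bounded above and below. By Girsanov's theorem and the Cauchy--Schwarz inequality, they lie in the required box at time one with probability bounded below, from any initial state. Stationarity gives the claim.

Applying this to a small ball around a maximizer of $|v_l|$, we get $\|v_l\|_\infty\le\eta'+C\sqrt{\Ex_0(Q)}$. By Eq.~\eqref{eq:identity}, $(Q^l-P_{lh})g=v_l-Q^lv_0$. Each term of Eq.~\eqref{eq:telescope} is thus at most $8\eta'+C(h+\sqrt{\Ex_0(Q)})$ in absolute value. It remains to take $8\eta'(k+4H/\tau)=\eta$.\qed

\subsection{Proofs of Theorem~\ref{th:rate} and Corollary~\ref{cor:data}}\label{app:rate}

The next lemma holds on both state spaces and for every forecaster.

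\begin{lemma}\label{lem:block}
Let $(R_K)$ hold on a compact set $A$, with $K\ge1$. There are $C,\delta_0>0$ with the following property. Let $h\le\delta\le\delta_0$, $lh\le\delta$ and $\x\in A$. If $|\psi|\le1$ everywhere and $\psi$ has $C^{K+1}$ norm at most $1$ on the unit ball around $\x$, then
\[
|(Q^l-P_{lh})\psi(\x)|\le C\Big[\delta^{(K+1)/2}+\delta^{-1/2}(r+Q^lr)(\x)\Big].
\]
\end{lemma}

\begin{proof}
Put $p=K+1$ and $W(\y)=\min(1,|\y-\x|)$. We take $\delta_0\le\min(1,\tau/2)$.

\emph{Step 1: the forecast stays close to $\x$.} For all $\y\in\mathcal Y$ and $s\le2$,
\[
\E|W(\Y^\y_s)-W(\y)|^p\le Cs^{p/2}.
\]
For $|\y-\x|\le1$, this is the Burkholder--Davis--Gundy inequality for the process stopped at distance one from $\y$. For other $\y$, apply the strong Markov property on hitting the closed unit ball around $\x$, up to which time $W=1$. Consequently,
\begin{equation}\label{eq:moments}
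W^p\le C(P_sW^p+s^{p/2})\ \text{ everywhere},\qquad P_sW^p(\x)\le Cs^{p/2}.
\end{equation}
The function $f(\y)=\sum_i\min(1,|y_i-x_i|)^p$ is a sum of single-site functions and is comparable to $W^p$. Let $g$ be the average of $P_{jh}f$ over $0\le j\le\delta/h$. By Eq.~\eqref{eq:moments}, $W^p\le C(g+\delta^{p/2})$ and $P_{lh}g(\x)\le C\delta^{p/2}$. The weights in $g$ satisfy $n\sum_jw_j^2\le\tau/\delta$. Positivity of $Q^l$ and Eq.~\eqref{eq:transfer} now give
\begin{equation}\label{eq:close}
Q^lW^p(\x)\le C\big[\delta^{p/2}+\delta^{-1/2}(r+Q^lr)(\x)\big].
\end{equation}

\emph{Step 2: matching jets.} At any point of $A$, there are single-site functions $f_\alpha$ and times $t_\alpha\in(0,\tau)$ such that the $K$-jets of $P_{t_\alpha}f_\alpha$ form a basis. For small $\gamma>0$, replace each $P_{t_\alpha}f_\alpha$ by any average of $P_tf_\alpha$ over $t\in[t_\alpha,t_\alpha+\gamma]$. By continuity, the jets remain a basis near that point, with uniformly bounded inverse. Cover $A$ by finitely many such neighborhoods. Take a common $\gamma$ with $t_\alpha+2\gamma\le\tau$, and require $\delta_0\le\gamma/2$.

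Let $g_\alpha$ be the average of $P_{jh}f_\alpha$ over $jh\in[t_\alpha,t_\alpha+\gamma]$. It has at least $\gamma/(2h)$ terms, so Eq.~\eqref{eq:transfer} gives $|(Q^l-P_{lh})g_\alpha|\le C(r+Q^lr)$. Choose bounded coefficients $c_\alpha$ such that $R=\psi-\sum_\alpha c_\alpha g_\alpha$ has zero $K$-jet at $\x$. Taylor's theorem inside the unit ball and boundedness outside give $|R|\le CW^p$. Eqs.~\eqref{eq:moments} and~\eqref{eq:close} then bound $P_{lh}|R|(\x)$ and $Q^l|R|(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $h\le\delta\le\delta_0$. If $\|\varphi\|_{C^{K+1}}\le1$, the moment bounds on the flow give $\|\psi_j\|_{C^{K+1}}\le C$ in Eq.~\eqref{eq:telescope}. Lemma~\ref{lem:block} with $A=\T^d$ yields
\[
\mathcal D_K\le C\sum_{j<J}\Big[\delta^{(K+1)/2}+\delta^{-1/2}\big(Q^{p_j}r+Q^{p_{j+1}}r\big)\Big].
\]
By Jensen's inequality and coverage, $\|Q^{p_j}r\|^2_{L^2(\Pi)}\le\Lambda\Ex(Q)$ for all $j\le J$. Since $J\le C/\delta$,
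\[
\int\mathcal D_K^2\,d\Pi\le C\big(\delta^{K-1}+\delta^{-3}\Lambda\Ex(Q)\big).
\]
Take $\delta=\max\{h,(\Lambda\Ex(Q))^{1/(K+2)}\}$. If this exceeds $\delta_0$, the theorem follows from $\mathcal D_K\le2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
We may assume that $T$ is large. Write $S_T(Q)-S_T(P_h)=M^{-1}\sum_jV_j(Q)$, with one term for each start time. The integral form of the CRPS gives $|V_j|\le Cr(\Y_{jh})\le C$. Thus $\E V_j=\Ex(Q)$ and $\E V_j^2\le C\Ex(Q)$.

Group the start times into consecutive blocks of duration about $C_0\log T$; the last may be shorter. Divide each block sum by the number of terms in a full block. The resulting variables are bounded and have second moment at most $C\Ex(Q)$.

The diffusion satisfies Doeblin's condition, so its absolute regularity coefficients decay exponentially. By the coupling lemma of \citet{berbee}, the path segments used by the odd blocks can be replaced by independent copies, except with probability at most the sum of these coefficients over the gaps. This is at most $1/T$ for large $C_0$. The same holds for the even blocks.

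Put $\xi=\log T\log(T|\mathcal Q|)/T$. Bernstein's inequality and a union bound show that, with probability at least $1-C/T$, all $Q\in\mathcal Q$ satisfy
\[
|S_T(Q)-S_T(P_h)-\Ex(Q)|\le C\big(\sqrt{\xi\,\Ex(Q)}+\xi\big)\le\tfrac12\Ex(Q)+C\xi .
\]
Hence $\Ex(\hat Q)\le3\min_{\mathcal Q}\Ex+C\xi$, and Theorem~\ref{th:rate} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iff}}\label{app:iff}

\emph{Part 1.} Take a sequence of forecasters as in Sec.~\ref{sec:iff}. It suffices to show that, for bounded smooth $\varphi$,
\begin{equation}\label{eq:L1}
\max_{lh\le H}\|(Q^l-P_{lh})\varphi\|_{L^1(\Pi)}\to0 .
\end{equation}
Indeed, $Q^l$ has norm at most $\Lambda$ on $L^1(\Pi)$, and bounded smooth functions are preserved by products and by $P_t$. Induction on the number of times then gives convergence of the expectations of products of such functions, including all characteristic functions of the finite-dimensional distributions.

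Fix $R,\eta>0$, and let $B$ be the closed ball of radius $R$ around the origin. Split $\{0,\dots,l\}$ into blocks as in Eq.~\eqref{eq:telescope}. Let $\psi_j$ be any deterministic functions, uniformly bounded on $\R^d$ and uniformly bounded in $C^3$ within distance one of $B$. Put
\[
\Theta=\sum_{j<J}\E\big[\,|(Q^{s_j}-P_{s_jh})\psi_j(\X_{p_j})|\,\mathbf 1\{\X_{p_j}\in B\}\big].
\]
Let $A\subset B$ be a compact set on which $(R_2)$ holds. Condition $(R_1)$ holds everywhere, since single-site functions already span the $1$-jets. Apply Lemma~\ref{lem:block} with $K=2$ on $A$ and with $K=1$ on $B$. Using $J\le C/\delta$ and coverage,
\[
\Theta\le C_B\,\Lambda\,\Pi(B\setminus A)+C_{A,B}\big(\delta^{1/2}+\delta^{-3/2}\sqrt{\Lambda\Ex(Q)}\big).
\]
Choose first $A$ and then $\delta$. Far enough along the sequence, $\Theta\le\eta$ for both choices of $\psi_j$ made below.

Let $J'$ be the first index $j<J$ with $\X_{p_j}\notin B$, or $J'=J$ if there is none. Let $\chi$ be smooth, concave and nondecreasing, with $\chi(s)=s$ for $s\le R$ and $\chi$ constant for $s\ge R+1$. Then $\tilde U=\chi(U)$ is bounded, at most $U$, and at least $R$ outside $B$. Also $L\tilde U\le C$ with $C$ independent of $R$, so $P_s\tilde U\le\tilde U+Cs$. Taking $\psi_j=\tilde U$ and summing increments up to $J'$ gives
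\[
R\,\mathbb P(J'<J)\le\E\,\tilde U(\X_{p_{J'}})\le\int U\,d\Pi+CH+\eta .
\]
Now take $\psi_j=P_{(l-p_{j+1})h}\varphi$. Summing the increments of $P_{(l-p_j)h}\varphi(\X_{p_j})$ up to $J'$, conditionally on $\X_0$, gives
\[
\|(Q^l-P_{lh})\varphi\|_{L^1(\Pi)}\le\eta+2\|\varphi\|_\infty\,\mathbb P(J'<J).
\]
Letting $\eta\to0$ and $R\to\infty$ proves Eq.~\eqref{eq:L1}.

\emph{Part 2.} Pass to the open subset on which the span of the $2$-jets has maximal dimension. There, its annihilators form a smooth vector bundle of positive rank, and each has the form $\Delta:\nabla^2$, as noted before Eq.~\eqref{eq:formal}. Choose a nonzero smooth compactly supported section $\Delta(\x)$, small enough that $\tilde L=L+\Delta:\nabla^2$ is elliptic. As $\tilde LU\le C$, it generates a non-explosive diffusion, with kernels $\tilde P_t$.

For single-site $f$ and $t\le\tau$, the bounded function $P_tf$ also solves $\partial_tu=\tilde Lu$. By It\^o's formula, $\tilde P_tf=P_tf$, so $\Ex(\tilde P_h)=0$.

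For smooth compactly supported $\varphi\ge0$, apply It\^o's formula to $\tilde P_{t-s}\varphi(\Y_s)$ and integrate by parts twice:
\[
\int\tilde P_t\varphi\,d\Pi-\int\varphi\,d\Pi=\int_0^t\!\!\int\Delta:\nabla^2\tilde P_s\varphi\,d\Pi\,ds\le C\int_0^t\!\!\int\tilde P_s\varphi\,d\Pi\,ds .
\]
Hence $\Pi\tilde P_t\le e^{Ct}\Pi$, which is coverage. Finally, the two-time laws of the two diffusions differ, since $\tilde L\ne L$ and $\Pi$ has full support.

\emph{Part 3.} If $(R_2)$ holds at a point, some determinant of jets of functions $P_tf$ with $t>0$ is nonzero there. Being real analytic, it is nonzero almost everywhere, and Part~1 applies. Otherwise Part~2 applies.\qed

\subsection{Proof of Theorem~\ref{th:lorenz}}\label{app:lorenz}

Take $U=C+y_1^2+y_2^2+(y_3-c_1-c_2)^2$ for Lorenz63 and $U=1+|\y|^2$ for Lorenz96. In both cases $U\ge|\y|$ and $LU\le C'-cU$ for some $c>0$. Hence $\Pi$ exists and $U\in L^1(\Pi)$ \citep{khasminskii}. By Theorem~\ref{th:iff}, it suffices to find one point where Eq.~\eqref{eq:formal} forces $\Delta=0$.

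\subsubsection{Lorenz63 model}

The case $j=0$ gives a zero diagonal. The functions $Ly_2$ and $Ly_3$ give $\Delta_{13}=\Delta_{12}=0$. Then $Ly_3^2$ gives $x_1\Delta_{23}=0$. Any point with $x_1\ne0$ works.

\subsubsection{Lorenz96 model}

Suppose that Eq.~\eqref{eq:formal}, with $f\in\{y_i,y_i^2\}$, has a nonzero symmetric solution at every $\x$. Then all minors of size $d(d+1)/2$ of this linear system vanish identically in $\x$.

\emph{Step 1: reduction to the advection term.} Let $B_i(\y)=(y_{i+1}-y_{i-2})y_{i-1}$. The polynomial $L^jf$ has degree at most $j+\deg f$, and its part of that degree is $(B\cdot\nabla)^jf$. Taking top-degree parts, the minors also vanish with $B\cdot\nabla$ in place of $L$, on all of $\mathbb C^d$.

For a $d$-th root of unity $\omega$, let $\z_\omega=(\omega^i)_i$. Set $\theta=-1$ if $d$ is even. If $d$ is odd, let $\theta$ be any $d$-th root of unity with $\theta^3\ne1$. On the line $\x=\z_1+\epsilon\z_\theta$, the system has a nonzero solution over the field $\mathbb C(\epsilon)$. After rescaling, this solution $\Delta(\epsilon)$ is polynomial in $\epsilon$ and $\Delta(0)\ne0$.

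Let $\Phi_t$ be the local flow of $B$, and put $\Delta_t=\nabla\Phi_t(\x)\,\Delta(\epsilon)\,\nabla\Phi_t(\x)^\top$. The flow is analytic in $t$, so $\Delta(\epsilon):\nabla^2$ annihilates $\Phi_{t,i}$ and $\Phi_{t,i}^2$ at $\x$. It then also annihilates $\partial_t\Phi_{t,i}=B_i\circ\Phi_t$. By the chain rule, for all $i$ and small $t$,
\begin{equation}\label{eq:constraints}
(\Delta_t)_{ii}=0,\qquad\Delta_t:\nabla^2B_i=0 .
\end{equation}
Moreover, $\partial_t\Delta_t=\nabla B(\Phi_t)\,\Delta_t+\Delta_t\,\nabla B(\Phi_t)^\top$.

\emph{Step 2: Fourier coordinates.} Put $\lambda_\omega=\omega-\omega^{-2}$. As a bilinear map, $\nabla^2B(\z_\omega,\z_{\omega'})=\gamma(\omega,\omega')\z_{\omega\omega'}$, where $\gamma(\omega,\omega')=\lambda_\omega/\omega'+\lambda_{\omega'}/\omega$. In particular, $\z_1$ is an equilibrium and $\nabla B(\z_1)\z_\omega=\lambda_\omega\z_\omega$. With $s=\omega+\omega'$ and $\zeta=\omega\omega'$,
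\begin{equation}\label{eq:symbols}
\lambda_\omega+\lambda_{\omega'}=s-\frac{s^2-2\zeta}{\zeta^2},\qquad
\gamma(\omega,\omega')=\frac{s^2-2\zeta}{\zeta}-\frac s{\zeta^2}.
\end{equation}
Write $[\omega,\omega']$ for the symmetric part of $\z_\omega\z_{\omega'}^\top$. We call $\zeta$ its \emph{wavenumber} and $\lambda_\omega+\lambda_{\omega'}$ its \emph{rate}. Indexed by unordered pairs, these matrices form a basis of the symmetric matrices. For $\sum c_{\omega\omega'}[\omega,\omega']$, Eq.~\eqref{eq:constraints} says that, for every $\zeta$,
\begin{equation}\label{eq:fourier}
\sum_{\omega\omega'=\zeta}c_{\omega\omega'}=0,\qquad\sum_{\omega\omega'=\zeta}c_{\omega\omega'}\,\gamma(\omega,\omega')=0 .
\end{equation}
Expand $\Delta_t=\Delta^0_t+\epsilon\Delta^1_t+O(\epsilon^2)$. Both coefficients satisfy Eq.~\eqref{eq:fourier}, and
\[
\partial_t\Delta^0_t=\mathcal J\Delta^0_t,\qquad\partial_t\Delta^1_t=\mathcal J\Delta^1_t+e^{\lambda_\theta t}\mathcal K\Delta^0_t .
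\]
Here $\mathcal J$ multiplies $[\omega,\omega']$ by its rate, and
\[
\mathcal K[\omega,\omega']=\gamma(\theta,\omega)[\theta\omega,\omega']+\gamma(\theta,\omega')[\omega,\theta\omega'].
\]

\emph{Step 3: order zero.} Choose a wavenumber $\zeta$ and a rate $\mu$ for which the corresponding component $\Delta^*$ of $\Delta(0)$ is nonzero. Distinct exponentials are linearly independent, so $\Delta^*$ satisfies Eq.~\eqref{eq:fourier}. By Eq.~\eqref{eq:symbols}, at most two pairs have this wavenumber and rate. The first constraint therefore forces, up to a factor,
\[
\Delta^*=[\omega,\omega']-[\tilde\omega,\tilde\omega'],
\]
where the sums $s\ne\tilde s$ of the two pairs satisfy $s+\tilde s=\zeta^2$. Both sums are real multiples of $\sqrt\zeta$, so $\zeta^3=1$.

We can thus write $\{\omega,\omega'\}=\{\zeta^2\xi,\zeta^2/\xi\}$ with $\xi^d=1$. Put $\sigma=\xi+1/\xi$, and define $\tilde\sigma$ likewise. Then $\sigma\ne\tilde\sigma$ and $\sigma+\tilde\sigma=1$, so both lie in $[-1,2]$. Moreover,
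\begin{equation}\label{eq:mu}
\mu=\zeta^2\mu_0,\qquad\mu_0=(2-\sigma)(1+\sigma)=(2-\tilde\sigma)(1+\tilde\sigma)\ge0 .
\end{equation}

\emph{Step 4: order one.} The part of $\Delta^1_t$ with wavenumber $\theta\zeta$ and exponent $\mu+\lambda_\theta$ has the form $e^{(\mu+\lambda_\theta)t}(A+tA')$, where
\[
(\mu+\lambda_\theta-\mathcal J)A'=0,\qquad(\mu+\lambda_\theta-\mathcal J)A+A'=\mathcal K\Delta^* .
\]
Thus $A'$ is the component of $\mathcal K\Delta^*$ with rate $\mu+\lambda_\theta$. Both $A$ and $A'$ must satisfy Eq.~\eqref{eq:fourier}. We show that this is impossible.

\emph{Case $\mu_0=0$.} Here $\{\sigma,\tilde\sigma\}=\{2,-1\}$, so $\Delta^*$ consists of the two pairs of cube roots of unity with product $\zeta$. One is $\{1,\zeta\}$ and the other does not contain $1$. For cube roots of unity $\omega,\omega'$, the rate of $[\theta\omega,\omega']$ is $\omega\lambda_\theta$. Since $\gamma(\theta,1)=\lambda_\theta\ne0$, the matrix $A'$ is a nonzero multiple of $[\theta,\zeta]$. This violates the first constraint.

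\emph{Case $\mu_0>0$.} The relation $\sigma+\tilde\sigma=1$ places every Galois conjugate of $\sigma$ in $[-1,2]$. If $\xi$ had odd order $m\ge5$, one conjugate would be $-2\cos(\pi/m)<-1$. Orders $1$ and $3$ give $\mu_0=0$. Hence $d$ is even, $\theta=-1$ and $\lambda_\theta=-2$.

A pair with wavenumber $-\zeta$ has sum $\ii\zeta^2\varsigma$ with $\varsigma$ real, and rate $\zeta^2(\varsigma^2+\ii\varsigma-2)$. This equals $\mu-2$ only if $\varsigma^2+\ii\varsigma-2=\mu_0-2\zeta$. For each of the three values of $\zeta$, comparing imaginary and then real parts gives $\mu_0=0$. So no pair has this rate, and $A=(\mu-2-\mathcal J)^{-1}\mathcal K\Delta^*$.

The term $[\omega,\omega']$ of $\Delta^*$ therefore contributes $\frac12q(\omega)[-\omega,\omega']+\frac12q(\omega')[\omega,-\omega']$ to $A$, where
\[
q(\omega)=\frac{2\gamma(-1,\omega)}{\lambda_\omega-2-\lambda_{-\omega}}=\omega^{-1}-\omega^{-2}-1-\frac2{\omega-1}.
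\]
Each constraint on $A$ requires the two pairs of $\Delta^*$ to contribute equally. We compute the contributions using $\sigma^2-2=\sigma-\mu_0$ and $1/(1+\sigma)=(2-\sigma)/\mu_0$, which follow from Eq.~\eqref{eq:mu}.

If $\zeta\ne1$, then $1+\zeta+\zeta^2=0$, and twice the contribution to the first constraint is
\[
q(\omega)+q(\omega')=\zeta\sigma-\zeta^2(\sigma^2-2)-\frac{2(\zeta-\zeta^2)}{1+\sigma}
=(\zeta-\zeta^2)\Big[\Big(1+\frac2{\mu_0}\Big)\sigma-\frac4{\mu_0}\Big]+\zeta^2\mu_0 .
\]

If $\zeta=1$, put $\kappa=\omega-\omega'$, so that $\kappa^2=\sigma^2-4$. Then
\[
q(\omega)+q(\omega')=\mu_0,\qquad q(\omega)-q(\omega')=\kappa\Big(\sigma-1+\frac2{2-\sigma}\Big).
\]
By Eq.~\eqref{eq:symbols}, $\gamma(-\omega,\omega')=-\kappa^2-2+\kappa$ and $\gamma(\omega,-\omega')=-\kappa^2-2-\kappa$. Twice the contribution to the second constraint is thus
\[
-(\sigma^2-2)\mu_0+(\sigma^2-4)(\sigma-1)-2(\sigma+2)=\mu_0^2-(2\mu_0+4)\sigma .
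\]

In both cases the contribution is an affine function of $\sigma$ with nonzero slope, and its coefficients are the same for the two pairs. As $\sigma\ne\tilde\sigma$, the constraint fails. This contradiction shows that $(R_2)$ holds at some point.\qed

\begin{thebibliography}{99}\small

\bibitem[Alet et~al.(2025)]{alet} F.~Alet, I.~Price, A.~El-Kadi, et~al. Skillful joint probabilistic weather forecasting from marginals. arXiv:2506.10772, 2025.

\bibitem[Bensoussan et~al.(1978)]{blp} A.~Bensoussan, J.-L. Lions, and G.~Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.

\bibitem[Berbee(1979)]{berbee} H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, 1979.

\bibitem[Botvinick-Greenhouse et~al.(2024)]{botvinick} J.~Botvinick-Greenhouse, M.~Oprea, R.~Maulik, and Y.~Yang. Measure-theoretic time-delay embedding. arXiv:2409.08768, 2024.

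\bibitem[Brolly(2026)]{brolly} M.~T. Brolly. Stochasticity and probabilistic trajectory scoring are essential for data-driven closures of chaotic systems. arXiv:2603.28671, 2026.

\bibitem[Browning et~al.(2025)]{browning} A.~P. Browning et~al. Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241, 2025.

\bibitem[Chen et~al.(2026)]{chen} J.~Chen, Z.~Guo, and X.~Shen. Error analysis of neural-network-based engression. arXiv:2607.27723, 2026.

\bibitem[Friedman(1958)]{friedman58} A.~Friedman. On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations. \emph{Journal of Mathematics and Mechanics}, 7:43--59, 1958.

\bibitem[Friedman(1964)]{friedman64} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem[Gneiting and Raftery(2007)]{gneiting} T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378, 2007.

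\bibitem[Guan et~al.(2024)]{guan} V.~Guan, J.~Janssen, H.~Rahmani, et~al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.

\bibitem[Hermann and Krener(1977)]{hermann} R.~Hermann and A.~J. Krener. Nonlinear controllability and observability. \emph{IEEE Transactions on Automatic Control}, 22:728--740, 1977.

\bibitem[Howard and Barnes(2026)]{howard} L.~J. Howard and E.~A. Barnes. Do AI forecast ensembles sample the correct conditional distribution? arXiv:2608.08954, 2026.

\bibitem[Huang et~al.(2026)]{huang} J.~Huang, G.~Xu, and J.~Zhu. Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002, 2026.

\bibitem[Khasminskii(2012)]{khasminskii} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.

\bibitem[Korovkin(1960)]{korovkin} P.~P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

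\bibitem[Kunita(1990)]{kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem[Landry et~al.(2026)]{landry} D.~Landry, I.~Gouttevin, H.~Merizen, C.~Monteleoni, and A.~Charantonis. STIPP: Space-time in situ postprocessing over the French Alps using proper scoring rules. arXiv:2601.02882, 2026.

\bibitem[Lang et~al.(2024)]{lang} S.~Lang, M.~Alexe, M.~C.~A. Clare, et~al. AIFS-CRPS: Ensemble forecasting using a model trained with a loss function based on the continuous ranked probability score. arXiv:2412.15832, 2024.

\bibitem[Lorenz(1963)]{lorenz63} E.~N. Lorenz. Deterministic nonperiodic flow. \emph{Journal of the Atmospheric Sciences}, 20:130--141, 1963.

\bibitem[Lorenz(1996)]{lorenz96} E.~N. Lorenz. Predictability: A problem partly solved. In \emph{Seminar on Predictability}. ECMWF, 1996.

\bibitem[Munos(2003)]{munos} R.~Munos. Error bounds for approximate policy iteration. In \emph{International Conference on Machine Learning}, 2003.

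\bibitem[Pacchiardi et~al.(2024)]{pacchiardi} L.~Pacchiardi, R.~A. Adewoyin, P.~Dueben, and R.~Dutta. Probabilistic forecasting with generative networks via scoring rule minimization. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2112.08217.

\bibitem[Pazy(1983)]{pazy} A.~Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem[Pic et~al.(2025)]{pic} R.~Pic, C.~Dombry, P.~Naveau, and M.~Taillardat. Proper scoring rules for multivariate probabilistic forecasts based on aggregation and transformation. \emph{Advances in Statistical Climatology, Meteorology and Oceanography}, 11, 2025.

\bibitem[Takens(1981)]{takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence}, Lecture Notes in Mathematics 898. Springer, 1981.

\bibitem[van Handel(2009)]{vanhandel} R.~van Handel. Observability and nonlinear filtering. \emph{Probability Theory and Related Fields}, 145:35--74, 2009.

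\bibitem[Xi(2026)]{xi} W.~Xi. When do local score models extrapolate across size? A diagnostic theory and benchmark. arXiv:2606.09705, 2026.

\bibitem[Xu et~al.(2026)]{xu} F.~Xu, Y.~Gao, K.~Wang, et~al. Tyche: One step flow for efficient probabilistic weather forecasting. arXiv:2605.06916, 2026.

\bibitem[Zeng et~al.(2016)]{zeng} S.~Zeng, S.~Waldherr, C.~Ebenbauer, and F.~Allg\"ower. Ensemble observability of linear systems. \emph{IEEE Transactions on Automatic Control}, 61:1452--1465, 2016.

\end{thebibliography}

\end{document}
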